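# Active Mean Fields with $K$ Labels: A Sharp Factor $K-1$ for Modes and Level Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary Active Mean Fields (AMF) model is convex and unbiased on homogeneous images, and its mode is a most probable segmentation. Its logit field solves a Rudin–Osher–Fatemi (ROF) problem, whose level sets solve the Chan–Vese problem for every area penalty. We determine how far these properties extend to $K$ labels when segmentations are read off by a pointwise argmax. We measure the loss by the *distortion*, the factor by which the length weight of competing segmentations must be raised to make the output optimal. On every connected pixel graph, the least worst-case distortion of the mode of an unbiased convex mean-field model is exactly $K-1$. The least worst-case distortion with which one field can encode segmentations for all area penalties is also $K-1$. On some signals with $n$ pixels, any smaller distortion requires $n^{\Omega(1)}$ fields. One regularizer attains both bounds, on graphs and in the continuum, when used in a mean-field model and in an ROF model respectively. For $K\ge3$ on graphs, the two models cannot be merged: no convex mean-field model encodes all area penalties with finite distortion.

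## 1. Introduction

The AMF model of Niethammer, Pohl, Janoos and Wells [1] approximates the posterior of a binary segmentation under a boundary-length prior. The model is convex and leaves homogeneous likelihoods unchanged. Its mode is the maximum a posteriori (MAP) labeling. Moreover, its logit field is an ROF-denoised log-likelihood ratio, and each level set of this field solves a Chan–Vese problem with an area penalty. The authors close by asking whether the Chan–Vese and ROF connections can be established for more than two labels.

This article gives a quantitative answer. Both connections survive in approximate form, with a factor $K-1$ that cannot be improved, but they belong to two different models.

### 1.1 Motivations

A probability map is easiest to use when its most likely labels form a good segmentation. It is more useful still if changing the class priors only requires new thresholds.

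Multi-label MAP estimation is NP-hard, so some loss is expected. However, it can be approximated within a factor 2 [2, 3], and it is easy on chains. One could therefore hope for a multi-label AMF model whose loss does not depend on $K$. We show that this fails even on two pixels, for reasons unrelated to computational cost.

### 1.2 Contributions

In the terminology of Section 2, we prove the following.

- **Upper bounds.** With the total variation of all pairwise label differences as regularizer, the mean-field mode has distortion at most $K-1$. So does every level partition of the corresponding ROF solution (Theorem 1).
- **Modes.** On any connected graph, no unbiased convex mean-field model has smaller distortion, even with a nonlocal or intractable regularizer (Theorem 2). On weighted paths, the worst-case ordinary approximation ratio also grows linearly in $K$ (Theorem 3).
- **Separation.** For $K\ge3$ on graphs, the level partitions of every convex mean-field model have unbounded approximation ratio. If an unbiased model is the softmax of an ROF model, its regularizer is constant (Theorem 4).
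- **Level partitions.** No field, however computed, improves on $K-1$ in the worst case, even in the ordinary approximation ratio (Theorem 5). A smaller distortion can require polynomially many fields (Theorem 6).

### 1.3 Background

For two labels, the relation between ROF level sets and parametric minimum cuts is classical [4]. Djolonga and Krause [5] proved the equivalence of the entropic and quadratic problems, and the agreement of modes, for all binary log-supermodular models.

Entropy-regularized multi-label relaxations are studied in [6, 7, 8]. Pansari, Russell and Kumar [8] optimize the relaxation for its bound on the partition function, whereas we study its mode. Randomized rounding gives a factor 2 in expectation [3]. Lellmann, Lenzen and Schnörr [9] carried this to the continuum through an approximate coarea formula. These guarantees concern one data term at a time and do not apply to the argmax.

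The closest work on the multi-label ROF connection that we know is by Cai et al. [10]. They threshold a scalar ROF solution and relate it to a multiphase model when the boundaries of consecutive level sets are disjoint. They leave the size of the gap open otherwise. We treat arbitrary label likelihoods, with no assumption on the boundaries. Our regularizer resembles the double-opponent total variation of Åström and Schnörr [11], which penalizes channel differences for color restoration.

### 1.4 Approach

The upper bounds rest on a truncation inequality that replaces the coarea formula. The lower bounds for convex models examine solutions close to a constant field, where every unbiased regularizer acts like the support function of one convex set. The lower bounds for arbitrary fields use the fact that a pixel ranks the labels transitively.

> In summary, the best worst-case distortions on graphs are:
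>
> | Labelings | $K=2$ [1, 4, 5] | $K\ge3$ |
> |---|---|---|
> | Mode of an unbiased convex mean-field model | 1 | $K-1$ |
> | All level partitions of one arbitrary field | 1 | $K-1$ |
> | All level partitions of a convex mean-field model | 1 | $\infty$ |

### 1.5 Structure of the Article

Section 2 defines the models. Section 3 establishes the connections to Chan–Vese and ROF. Section 4 proves the limits of convex mean-field models, and Section 5 gives examples that limit all fields. Section 6 concludes. Two longer proofs are in the appendices.

## 2. Multi-Label Active Mean Fields

### 2.1 Probability Model

The domain $\mathcal X$ is one of the following:

- a finite connected graph with at least two pixels and positive edge weights, with $\mathrm{TV}(f)=\sum_{xy}w_{xy}|f(x)-f(y)|$;
- a bounded open rectangle, with the isotropic total variation.

On a graph, integrals are sums. A *field* is a map $u:\mathcal X\to\mathbb R^K$, and $\langle u,v\rangle=\int u\cdot v$. We identify vectors with constant fields. Let $\Delta$ be the probability simplex. A *labeling* is a field with values in its vertices $e_1,\dots,e_K$. Define

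$$L(u)=\frac12\sum_k\mathrm{TV}(u_k),\qquad R(u)=\frac12\sum_{k<l}\mathrm{TV}(u_k-u_l).$$

For a labeling, $L$ is the total boundary length. The triangle inequality gives

$$R\le(K-1)L.\tag{2.1}$$

Fix $\lambda>0$. For a field $\psi\in L^2$ of log-likelihoods, the Chan–Vese (or Potts) energy of a labeling is

$$E_\psi(z)=D_\psi(z)+\lambda L(z),\qquad D_\psi(z)=\int\Big(\max_k\psi_k-\psi\cdot z\Big)\ge0.$$

On a graph the posterior is proportional to $\exp(-E_\psi)$. Charging $\nu_k$ per unit area of label $k$ replaces $\psi$ by $\psi-\nu$, where $\nu\in\mathbb R^K$.

### 2.2 Level Partitions and Distortion

Let $M(u)$ be the labeling that assigns to $x$ the smallest index maximizing $u_k(x)$. The *level partitions* of a field $\phi$ are the labelings $M(\phi-\nu)$ for $\nu\in\mathbb R^K$. We always judge $M(\phi-\nu)$ against the data $\psi-\nu$. For $K=2$, these partitions are the level sets of $\phi_1-\phi_2$.

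Let $\rho\ge1$. A labeling $z$ has *distortion* at most $\rho$ for $\psi$ if

$$D_\psi(z)+\lambda L(z)\le D_\psi(z')+\rho\lambda L(z')\quad\text{for all labelings }z'.\tag{2.2}$$

The factor 2 for graph-cut expansion moves arises in this form [2]. The labeling has *ratio* at most $\rho$ if $E_\psi(z)\le\rho E_\psi(z')$ for all $z'$. Distortion at most $\rho$ implies ratio at most $\rho$. In both cases, $\rho=1$ means that $z$ is a MAP labeling.

### 2.3 Convex Mean-Field Models

On a graph, a *convex mean-field model* is given by a continuous convex function $J:\Delta^{\mathcal X}\to\mathbb R$. This function may depend on the graph and on $\lambda$, but not on $\psi$. The model returns the unique minimizer

$$\theta_J(\psi)=\arg\min_{\theta:\mathcal X\to\Delta}\ -\langle\psi,\theta\rangle+\int\sum_k\theta_k\ln\theta_k+J(\theta).\tag{2.3}$$

Its *mode* is $M(\theta_J(\psi))$, and its level partitions are those of $\ln\theta_J(\psi)$. The model of [1] corresponds to $K=2$ and $J=\lambda L=\lambda R$.

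Following [1], we call the model *unbiased* if $\theta_J(\psi)=\operatorname{softmax}(\psi)$ for every constant $\psi$. In the continuum we use (2.3) only with $J=\lambda R$.

## 3. Connections to Chan–Vese and ROF

Consider the mean-field model with $J=\lambda R$, which is unbiased, and the vectorial ROF model

$$\phi=\arg\min_u\ \tfrac12\|u-\psi\|^2+\lambda R(u).\tag{3.1}$$

Both have unique minimizers by the direct method and strict convexity. For $K=2$, the difference $\phi_1-\phi_2$ is the scalar ROF solution for $\psi_1-\psi_2$.

**Theorem 1.** *Let $K\ge2$, and let $\mathcal X$ be a graph or a rectangle.*

*(a) The mode of $\theta_{\lambda R}(\psi)$ has distortion at most $K-1$ for $\psi$.*

*(b) If $\phi$ solves (3.1), then $M(\phi-\nu)$ has distortion at most $K-1$ for $\psi-\nu$, for every $\nu\in\mathbb R^K$.*

### 3.1 A Substitute for the Coarea Formula

Let $\Pi$ be the Euclidean projection onto $\Delta$. It has the form $\Pi(y)_k=(y_k-\tau)_+$, where $\tau$ makes the entries sum to one.

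**Lemma 1.** *Let $\phi\in L^1$ with $R(\phi)<\infty$. For $c\in\mathbb R^K$ and $t>0$, the field $u=\Pi((\phi-c)/t)$ satisfies*

$$R(\phi-tu)+tL(u)\le R(\phi).\tag{3.2}$$

*Proof.* By translation and scaling, take $c=0$ and $t=1$. Suppose first that $\phi$ is smooth, and write $\xi_k=\nabla\phi_k$.

Consider the set where $u$ has support $S$. There, for $k\in S$,

$$u_k=\phi_k-\frac1{|S|}\sum_{j\in S}\phi_j+\frac1{|S|}.$$

Let $\bar\xi$ be the mean of the $\xi_k$ over $S$. Almost everywhere on this set, $\nabla u_k=\xi_k-\bar\xi$ for $k\in S$, and $\nabla u_k=0$ otherwise. Passing from $\phi$ to $\phi-u$ thus replaces the gradients indexed by $S$ by their mean.

In the integrand of $R$, pairs outside $S$ are unchanged. For each $l\notin S$, convexity gives $\sum_{k\in S}|\bar\xi-\xi_l|\le\sum_{k\in S}|\xi_k-\xi_l|$. Pairs inside $S$ drop to zero. Hence the integrand decreases by at least

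$$\frac12\sum_{k<l,\ k,l\in S}|\xi_k-\xi_l|\ \ge\ \frac{|S|}4\sum_{k\in S}|\xi_k-\bar\xi|\ \ge\ \frac12\sum_k|\nabla u_k|,$$

where all three expressions vanish if $|S|=1$. This proves (3.2) for smooth fields.

On a graph, apply the smooth case to the linear interpolation of $\phi$ along each edge. The variation of any function on the edge is at least the absolute difference of its endpoint values, so (3.2) follows.

On a rectangle, subtract $\phi_K$ from every component. This changes no term of (3.2) and makes $\phi$ a $BV$ field. Dilating about the center and mollifying gives smooth fields $\phi^j\to\phi$ in $L^1$ with $\limsup_jR(\phi^j)\le R(\phi)$. Since $\Pi$ is Lipschitz and TV is lower semicontinuous in $L^1$, (3.2) passes to the limit. ∎

To handle ties, put $a=(1,2,\dots,K)$. For every field $v$,

$$\Pi(v/t-a)\to M(v)\quad\text{pointwise and boundedly as }t\downarrow0.\tag{3.3}$$

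Indeed, at each point the coordinate of $v/t-a$ selected by $M(v)$ eventually exceeds all others by at least 1.

### 3.2 Connection to Chan–Vese

We prove Theorem 1(a). Write $\theta=\theta_{\lambda R}(\psi)$, $\mu=\max_k\theta_k\ge1/K$ and $u=\Pi(\theta/t-a)$. A coordinate in the support of $\Pi(y)$ exceeds $\max_ky_k-1$. Thus $u_k>0$ implies $\theta_k>\mu-Kt$.

Let $z'$ be a labeling of finite length. For $t<1/(2K(K+1))$, the field $\theta'=\theta-tu+tz'$ takes values in $\Delta$. Its entries are positive wherever $u_k>0$ or $z'_k>0$, and the other entries are unchanged. Convexity of $s\ln s$ gives, uniformly in $x$,

$$\sum_k(\theta'_k\ln\theta'_k-\theta_k\ln\theta_k)\le t\sum_{k:\,u_k+z'_k>0}(z'_k-u_k)\ln\theta'_k\le t\ln\frac{\mu+t}{\mu-(K+1)t}=O(t^2).$$

By Lemma 1 and (2.1),

$$R(\theta')\le R(\theta)-tL(u)+t(K-1)L(z').$$

Since $\theta$ is a minimizer, comparing it with $\theta'$ and dividing by $t$ yields

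$$-\langle\psi,u\rangle+\lambda L(u)\le-\langle\psi,z'\rangle+(K-1)\lambda L(z')+O(t).$$

Letting $t\downarrow0$, we obtain (2.2) from (3.3) and lower semicontinuity. ∎

### 3.3 Connection to ROF

We prove Theorem 1(b). Put $g=\psi-\phi$, $z=M(\phi-\nu)$ and $u=\Pi((\phi-\nu)/t-a)$. Let $z'$ be a labeling of finite length. Compare $\phi$ in (3.1) with $\phi-tu$ and with $\phi+tz'$. Lemma 1 and the triangle inequality give, respectively,

$$\lambda L(u)\le\langle g,u\rangle+O(t),\qquad\langle g,z'\rangle\le\lambda R(z')+O(t).$$

In the limit,

$$\lambda L(z)\le\langle g,z\rangle,\qquad\langle g,z'\rangle\le(K-1)\lambda L(z').\tag{3.4}$$

Since $z$ maximizes $(\phi-\nu)\cdot z$ pointwise,

$$-\langle\psi-\nu,z\rangle+\lambda L(z)\le-\langle\phi-\nu,z\rangle\le-\langle\phi-\nu,z'\rangle\le-\langle\psi-\nu,z'\rangle+(K-1)\lambda L(z').\qquad∎$$

On a graph, the product distribution with marginals $\operatorname{softmax}(\phi)$ is the posterior with $\lambda L(z)$ replaced by $\langle g,z\rangle$. Thus (3.4) extends the comparison of probability ratios in the appendix of [1] to $K$ labels.

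## 4. Limits of Convex Mean-Field Models

Throughout this section, $\mathcal X$ is a graph.

### 4.1 Solutions Near Homogeneous Fields

Let $T$ be the space of fields whose components sum to zero at each pixel. Let $W\subset T$ consist of those with $\sum_xu(x)=0$. We take the subdifferential $\partial J$ inside $T$.

The minimizer in (2.3) is positive. Otherwise, mixing in a fraction $t$ of the uniform field would lower the entropy term by order $t\ln(1/t)$ and raise the other terms by at most $O(t)$. Therefore

$$\theta=\theta_J(\psi)\iff\theta>0\ \text{ and }\ \psi-\ln\theta\in\partial J(\theta)+T^\perp.\tag{4.1}$$

In particular, $J$ is unbiased exactly when it attains its minimum at every constant field.

Assume this, and normalize $\min J=0$. At every positive constant field $p$, the subdifferential is then the same compact convex set

$$C=\{g\in W:\ \langle g,\theta\rangle\le J(\theta)\text{ for all }\theta\in\Delta^{\mathcal X}\}\ni0.$$

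Indeed, testing $g\in\partial J(p)$ against constant fields shows that $g\in W$, and then $\langle g,p\rangle=0$. The directional derivative of $J$ at $p$ in a direction $d\in T$ is therefore $\sigma_C(d)=\max_{g\in C}\langle g,d\rangle$ [12, Theorem 23.4].

We say that a field $d$ *supports $C$ at* $g\in C$ if $\langle g,d\rangle=\sigma_C(d)$. Adding a constant vector or an element of $T^\perp$ to $d$ preserves this property. The next lemma is an instance of Attouch's convergence of subdifferentials [13], and we prove it directly.

**Lemma 2.** *Let $J$ be unbiased, let $d\in T$ support $C$ at $g$, and let $p\in\Delta$ be positive. Then there are data $\psi^t\to g+\ln p$ with $\theta_J(\psi^t)=p+td+o(t)$ as $t\downarrow0$.*

*Proof.* Let $d^t$ minimize $\frac12\|u-d-g\|^2+J(p+tu)/t$ over those $u\in T$ with $p+tu\in\Delta^{\mathcal X}$. Compare with $u=d$ and use $J(p+td^t)/t\ge\langle g,d^t\rangle$. This gives

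$$\tfrac12\|d^t-d\|^2\le J(p+td)/t-\langle g,d\rangle\to0.$$

For small $t$, the field $\theta^t=p+td^t$ is positive, and $g+d-d^t\in\partial J(\theta^t)$. By (4.1), we may take $\psi^t=g+d-d^t+\ln\theta^t$. ∎

Choose $p$ with $p_k=p_l$ larger than its other entries, and apply the lemma to the projection of $d$ onto $T$. Since distortion and ratio bounds are closed conditions on the data, we obtain:

**(∗)** *Let $d$ support $C$ at $g$, with $d_k-d_l$ nowhere zero. Let $z$ have label $k$ where $d_k>d_l$ and label $l$ elsewhere. Any distortion or ratio bound that holds for the mode for all data also holds for $z$ with data $g+\ln p$.*

### 4.2 The Mode

**Theorem 2.** *Let $J$ be an unbiased convex mean-field model whose mode has distortion at most $\rho<\infty$ for all data. Then $\rho\ge K-1$. Moreover, $J(z)-\min J\ge(K-1)\lambda L(z)$ for every labeling $z$ that uses two labels.*

*Proof.* Let $A$ be a nonempty proper set of pixels, and put $\beta=\lambda\,\mathrm{TV}(1_A)>0$. Choose $g\in C$ at which $d=1_A\,(1,2,\dots,K)$ supports $C$. Set $G_k=\sum_{x\in A}g_k(x)$.

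For $k<K$, apply (∗) to $d+\frac12e_k$ and the labels $k+1$ and $k$. The resulting labeling is $k+1$ on $A$ and $k$ elsewhere. Comparing it in (2.2) with the constant labeling $k$ gives

$$G_{k+1}-G_k\ge\beta.$$

The constant field $e_1$ also supports $C$ at $g$. Apply (∗) to it with the labels $1$ and $K$, which yields the constant labeling $1$. Compare this with the labeling $z'$ that is $K$ on $A$ and $1$ elsewhere. We get $G_K-G_1\le\rho\beta$. Hence

$$(K-1)\beta\le G_K-G_1\le\rho\beta.$$

Finally, $J(z')\ge\langle g,z'\rangle=G_K-G_1\ge(K-1)\lambda L(z')$. Permuting the labels covers every two-label labeling. ∎

By Theorem 1(a), the optimal distortion is thus exactly $K-1$ on each graph.

The second assertion shows that a good mode requires overestimating the boundary length. A convex $J\ge0$ that agrees with $\lambda L$ on labelings vanishes on constant fields, so it is unbiased. For $K\ge3$ its mode therefore has unbounded distortion. This applies to $J=\lambda L$ and to the exact convex envelope of the length prior.

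Linear growth in $K$ persists under the weaker ratio criterion. The proof is in Appendix A.

**Theorem 3.** *If $1\le\rho<\lfloor(K-2)/4\rfloor$, there is a weighted path on which no unbiased convex mean-field model has a mode of ratio at most $\rho$ for all data.*

### 4.3 Separation from ROF

**Theorem 4.** *Let $K\ge3$, and let $J$ be a convex mean-field model.*

*(a) No finite $\rho$ bounds the ratio of its level partitions for all $\psi$ and $\nu$.*

*(b) Suppose that $J$ is unbiased and $\theta_J=\operatorname{softmax}\circ\,\Phi$, where $\Phi(\psi+\nu)=\Phi(\psi)+\nu$ for all $\psi$ and all $\nu\in\mathbb R^K$. Then $J$ is constant.*

The condition on $\Phi$ holds for every ROF model whose convex regularizer depends only on differences between pixels.

*Proof of (a).* Suppose that $\rho$ is such a bound, and write $\theta=\theta_J(\psi)$. Fix $k\ne l$, and make the other entries of $\nu$ so large that only $k$ and $l$ compete.

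Whatever the value of $\nu_k-\nu_l$, one of these two constant labelings has energy at most $|\mathcal X|\operatorname{osc}(\psi_k-\psi_l)$. Here osc is the maximum minus the minimum over pixels. Every nonconstant labeling costs at least $\lambda w_{\min}$, where $w_{\min}$ is the smallest edge weight. Hence

$$\rho|\mathcal X|\operatorname{osc}(\psi_k-\psi_l)<\lambda w_{\min}\quad\Longrightarrow\quad\ln\theta_k-\ln\theta_l\text{ is constant}.\tag{4.2}$$

If $\psi$ is constant, this constant equals $\psi_k-\psi_l$. Otherwise, a value of $\nu_k-\nu_l$ between the two would give positive energy where the optimum is zero. So $J$ is unbiased.

Take pixels $x\ne y$. Let $g$ be the last point of $C$ on the ray from $0$ through the field $(1_x-1_y)\,(K-1,-1,\dots,-1)$. Then $g_2=\dots=g_K$. As $g$ is not interior to $C$ in $W$, some nonzero $d\in W$ supports $C$ at $g$.

Apply Lemma 2 with an arbitrary positive $p$. For distinct $k,l\ge2$, we have $\operatorname{osc}(\psi^t_k-\psi^t_l)\to0$, so (4.2) applies for small $t$. Its first-order term in $t$ shows that $d_k/p_k-d_l/p_l$ is constant in space. Since $d\in W$, this constant is zero.

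Varying $p$ gives $d_k=d_l=0$. Because $K\ge3$, we obtain $d_2=\dots=d_K=0$ and hence $d=0$, a contradiction. ∎

*Proof of (b).* Let $\theta$ be positive, and take $g\in\partial J(\theta)$. Put $\theta^\nu=\operatorname{softmax}(\ln\theta+\nu)$. By (4.1) and the hypothesis, $g\in\partial J(\theta^\nu)$ for all $\nu$. Thus each $\theta^\nu$ minimizes $J-\langle g,\cdot\rangle$.

Taking $\nu=te_k$ with $t\to\infty$ shows that the minimum equals $-\sum_xg_k(x)$, for every $k$. These $K$ numbers sum to zero, so all are zero. Hence $g\in C$ and

$$J(\theta^\nu)=\langle g,\theta^\nu\rangle=\sigma_C(\theta^\nu).\tag{4.3}$$

In particular, $J=\sigma_C$ on $\Delta^{\mathcal X}$.

Fix a pixel $x$, and define $\delta_{kl}=\sigma_C(1_x(e_k-e_l))\ge0$. Take $\theta=\operatorname{softmax}(1_x\,(1,\dots,K))$. For $k>l$, set $\nu_k=\nu_l=0$ and send the other entries to $-\infty$. Then $\theta^\nu$ tends to a constant field plus a positive multiple of $1_x(e_k-e_l)$. So (4.3) gives $\delta_{kl}=g_k(x)-g_l(x)$, and therefore

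$$\delta_{31}=\delta_{32}+\delta_{21}.$$

Exchanging labels 2 and 3 in this argument gives $\delta_{21}=\delta_{23}+\delta_{31}$. Thus $\delta_{23}=\delta_{32}=0$. The same holds for every pair of labels and every pixel, so $C=\{0\}$ and $J=0$. ∎

## 5. Examples That Limit Every Field

We now drop convexity. The fields in this section may depend on $\psi$ in any way.

### 5.1 One Field

Our first example embeds Condorcet's voting paradox in an image.

**Theorem 5.** *Let $K\ge3$ and $m\ge1$ be integers. There are data $\psi$ on a rectangular four-neighbor grid with unit weights, and penalties $\nu^1,\dots,\nu^K$, such that:*

*(i) for each $b$, some labeling has $D_{\psi-\nu^b}=0$ and length at most $m+2$;*

*(ii) for each field $\phi$, some $b$ satisfies $E_{\psi-\nu^b}(M(\phi-\nu^b))\ge\lambda(K-1)m$.*

Letting $m\to\infty$ shows that Theorem 1(b) is optimal for both distortion and ratio.

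*Proof.* Read labels modulo $K$. The grid has $Km$ columns, a top row, and $H=K(K-1)m$ lower rows. Set $\psi=0$ on the lower rows. Divide the top row into $K$ blocks of $m$ pixels, and on block $i$ set

$$\psi_k=\lambda\,\big((k-i)\bmod K\big).$$

Let $\nu^b$ be zero on the labels $b$ and $b+1$, and $K\lambda$ on the others.

For the data $\psi-\nu^b$, the best label on block $b+1$ is $b$. On every other block it is $b+1$, by a margin of at least $\lambda$. Using label $b$ on block $b+1$ and label $b+1$ on the rest of the grid proves (i).

For (ii), write $z^b=M(\phi-\nu^b)$. If every lower row is nonconstant in some $z^b$, then $\sum_bL(z^b)\ge H$ and we are done.

Otherwise, some lower row is constant in every $z^b$. Take a pixel $x$ in it, and let $b$ be the label of $M(\phi)$ at $x$. Since $\nu^b\ge0$ and $\nu^b_b=0$, the labeling $z^b$ equals $b$ at $x$, and hence on the whole row. Each of the $(K-1)m$ columns whose top pixel prefers $b+1$ then either contains a label change or has data cost at least $\lambda$. ∎

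The example also applies in the continuum, with pixels replaced by unit squares. Rows and columns become almost every horizontal and vertical line. The length of a labeling is at least the integral of its number of jumps along either family of lines, so the same two cases apply.

### 5.2 Many Fields

One might store several fields and use the best of them for each $\nu$. A bounded number of fields gains nothing in worst-case distortion, even in one dimension. The proof is in Appendix B.

**Theorem 6.** *Let $K\ge3$ and $1\le\rho<K-1$. There is $c=c(K,\rho)>0$ such that, for arbitrarily large $n$, some data $\psi$ on the unit-weight path with $n$ pixels have the following property. For every list of at most $n^c$ fields, there is a $\nu$ such that no field $\phi$ in the list yields a partition $M(\phi-\nu)$ of distortion at most $\rho$.*

For fixed $K$, polynomial growth is the correct order, since $(n+1)^{K-1}$ fields give exact solutions. To see this, choose a labeling $z$ of least energy for each vector of label counts. Store the field $\Theta z$, where $\Theta>\max_{x,k,l}(\psi_k(x)-\psi_l(x))$. For any $\nu$, one of these labelings is optimal. It uses only labels with $\nu_k-\min_j\nu_j<\Theta$, since otherwise relabeling a whole class would lower its energy. Hence $M(\Theta z-\nu)=z$.

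## 6. Conclusions

For two labels, one convex problem supplies unbiased probabilities, a MAP mode and all area-penalized segmentations. For $K\ge3$, a mean-field model retains the mode property and an ROF model retains the level-set property, each with optimal distortion $K-1$. No convex mean-field model on a graph retains both.

These are worst-case statements about the pointwise argmax. They do not concern the accuracy of marginal probabilities, and other algorithms find a single segmentation within a factor 2. The best ordinary approximation ratio of the mode of an unbiased model lies between $\lfloor(K-2)/4\rfloor$ and $K-1$. Its exact value remains open.

## Appendix A. Proof of Theorem 3

Put $m=\lfloor(K+2)/4\rfloor$ and $B=\rho+1$, so that $m>B$ and $K\ge4m-2$. Take pixels $0,\dots,n$, with $n$ so large that $m^{n-1}\ge B^{n+1}$. Give the edge between $j-1$ and $j$ the weight $B^j/\lambda$. Suppose that an unbiased $J$ has a mode of ratio at most $\rho$ for all data. We construct a point of $C$ that is too large.

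**Two consequences of (∗).** For $g\in W$, let $F_{kl}(g)$ be the optimal energy of the two-label problem with data $(g_k,g_l)$. In (∗), choose the other entries of $p$ so small that $g+\ln p$ is maximized by $k$ or $l$ at every pixel. On labelings with values in $\{k,l\}$, the two-label and $K$-label energies then agree.

Let $g\in C$. The constant field $e_k$ supports $C$ at $g$. Since $g_k-g_l$ has mean zero, the constant labeling $k$ costs $\frac12\sum_x|g_k(x)-g_l(x)|$, which is at least the largest term $|g_k(x)-g_l(x)|$. So

$$\max_x|g_k(x)-g_l(x)|\le\rho F_{kl}(g)\le\rho(B+\dots+B^n)<B^{n+1}.\tag{A.1}$$

Next, let $d$ support $C$ at $g$, and suppose that $d_k-d_l$ differs between the pixels $j-1$ and $j$. After adding a suitable constant vector to $d$, the labeling in (∗) cuts this edge. Hence

$$B^j\le\rho F_{kl}(g).\tag{A.2}$$

As $F_{kl}(0)=0$, no nonzero $d\in W$ supports $C$ at $0$. Thus $0$ is interior to $C$ in $W$.

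**An extension rule.** For $r\in\mathbb R^K$ with zero sum, write $U_j(r)=(1_j-1_{j-1})\,r$. Let $g$ be interior to $C$. Suppose that some spanning tree on the labels satisfies

$$\rho F_{kl}(g+\tau U_j(r))<B^j\quad\text{for all tree edges }\{k,l\}\text{ and all }\tau\in[0,1].\tag{A.3}$$

Then $g+U_j(r)$ is interior to $C$.

Otherwise, the segment contains a boundary point $g'$, at which some nonzero $d\in W$ supports $C$. Since $g$ is interior, $\langle d,g'-g\rangle>0$. So $d(j)-d(j-1)$ is a nonzero vector with zero sum, and its entries differ along some tree edge. Then (A.2) at $g'$ contradicts (A.3).

**Amplification.** Let $\operatorname{gap}(q)$ be the $m$-th largest entry of $q$ minus its $m$-th smallest entry. We construct interior points $g^j$ of $C$ that vanish beyond pixel $j$ and satisfy $\operatorname{gap}(g^j(j))\ge m^{j-1}$.

For $j=1$, let $r$ have zero sum and take two values differing by 1, each at least $m$ times. A constant labeling shows that $F_{kl}(\tau U_1(r))\le1<B/\rho$. So we may take $g^1=U_1(r)$.

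Given $g^j$, put $q=g^j(j)$. Let $a_1,\dots,a_m$ index its $m$ smallest entries and $b_1,\dots,b_m$ its $m$ largest. Form the path $a_1,b_1,a_2,b_2,\dots,a_m,b_m$ on these labels. Attach the remaining $K-2m\ge2(m-1)$ labels as leaves to $a_1$ and $b_m$, at least $m-1$ to each.

Define $r$ with zero sum by requiring $r_{b_i}-r_{a_i}=q_{b_i}-q_{a_i}$, with equal values across all other tree edges. Then $r$ attains its minimum and its maximum at least $m$ times each, and

$$\operatorname{gap}(r)\ge m\operatorname{gap}(q).$$

On a tree edge $\{k,l\}$, the difference $r_k-r_l$ is either $0$ or $q_k-q_l$. Thus the $k$-th minus the $l$-th component of $g^j+\tau U_{j+1}(r)$ does not take both signs on the pixels $j,\dots,n$. Some labeling of the two-label problem with zero data cost is therefore constant there, and

$$F_{kl}(g^j+\tau U_{j+1}(r))\le B+\dots+B^j<B^{j+1}/\rho.$$

By the extension rule, we may take $g^{j+1}=g^j+U_{j+1}(r)$.

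Finally, (A.1) applied to $g^n$ gives $m^{n-1}<B^{n+1}$, contrary to the choice of $n$. ∎

## Appendix B. Proof of Theorem 6

By scaling, take $\lambda=1$. We build a cell on which every field fails one of $K$ tests, and then repeat it at many scales.

**Parameters.** Choose $s<1$ and $S$ with $\rho<S<(K-1)s$. Choose $\eta>0$ so small that

$$(K-1)s-S>2K\eta,\qquad\gamma:=\min\{1-s-2\eta,\ S-2\eta-\rho\}>0.$$

Define vectors $v^1,\dots,v^K$ as follows. For $b<K$, set $v^b_b=0$ and $v^b_{b+1}=s$. Set $v^K_1=0$ and $v^K_K=S$. Choose all remaining entries generically in $[3K,3K+1]$.

Since $K\ge3$, for $a\ne b$ at most one coordinate of $v^a-v^b$ involves no generic entry. We may thus assume that each such difference has a unique largest coordinate.

**One cell.** A cell of size $h$ and center $y\in\mathbb R^K$ consists of two adjacent intervals of $h$ pixels. We set $\psi=y$ on the *free* half and $\psi=y+(2,4,\dots,2K)/h$ on the *anchored* half. A *test of type $b$* is a penalty

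$$\nu=y+(v^b+\varepsilon)/h,\qquad\|\varepsilon\|_\infty\le\eta.$$

For $b<K$, the *reference labeling* is the constant $b+1$. For $b=K$, it is $1$ on the free half and $K$ on the anchored half. The *excess* of a labeling is its value of $D+L$ minus the reference value of $D+\rho L$. Both are computed inside the cell for the data $\psi-\nu$.

- For $b<K$, the reference value is at most $s+2\eta$. Every other labeling costs at least 1: either it contains a boundary, or it is a constant that loses at least $2-s-2\eta>1$ on the anchored half. So the excess is $0$ for the reference labeling and at least $\gamma$ otherwise.
- For $b=K$, the reference labeling has zero data cost, so its value is $\rho$. The excess is always at least $-\rho$. If no free pixel has label 1, it is at least $S-2\eta-\rho\ge\gamma$.

For every field $\phi$, there is a type such that $M(\phi-\nu)$ has excess at least $\gamma$ in all tests of that type. Otherwise, pick one test of each type with excess below $\gamma$. Some free pixel $x$ has label 1 in the test of type $K$. This pixel has label $b+1$ in the test of type $b$, for each $b<K$. The vector $f=h(\phi(x)-y)$ then satisfies

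$$f_{b+1}-f_b\ge s-2\eta\quad(b<K),\qquad f_K-f_1\le S+2\eta.$$

Summing gives $(K-1)s-S\le2K\eta$, a contradiction.

Let $X(b)\in[-\rho,\gamma]$ be the infimum of the excess over tests of type $b$, capped at $\gamma$. Let the distribution $\pi$ give probability $\alpha$ to type $K$ and $(1-\alpha)/(K-1)$ to each other type. For a small enough $\alpha>0$, every field and every cell satisfy

$$\mathbb E_{b\sim\pi}X(b)\ge\mu:=\min\Big\{\alpha\gamma,\ \frac{(1-\alpha)\gamma}{K-1}-\alpha\rho\Big\}>0.\tag{B.1}$$

**Many scales.** Fix a large integer $\Lambda$. For a word $u=u_1\dots u_t$ over $\{1,\dots,K\}$, put

$$y_u=\sum_{i=1}^t\Lambda^{1-i}v^{u_i}.$$

For each word $u$ of length $t\in\{0,\dots,N-1\}$, form a block of $K^N$ cells of size $\Lambda^t$ and center $y_u$. Reflect every second cell, so that neighboring cells meet in halves of the same kind. Concatenate all blocks into a path. There are fewer than $K^N$ blocks, and the number of pixels satisfies $K^N\le n\le2(K^2\Lambda)^N$.

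Let $\omega$ be a word of length $N$, and take $\nu=y_\omega$. If $\Lambda$ is large enough, independently of $N$, each block $u$ falls into one of two cases.

- If $u$ is the prefix of $\omega$ of length $t$, then $\nu$ is a test of type $\omega_{t+1}$ for its cells. Indeed, the remainder satisfies $\|\varepsilon\|_\infty\le(3K+1)/(\Lambda-1)\le\eta$.
- Otherwise, let $i$ be the first position where $u$ and $\omega$ differ. Throughout the block, $\Lambda^{i-1}(\psi-\nu)=v^{u_i}-v^{\omega_i}+O(K/\Lambda)$. So one constant labeling has zero data cost on the block.

Let $z'$ use the reference labelings on the prefix blocks and these constant labelings elsewhere. It has no boundaries between cells of one block, and fewer than $K^N$ boundaries between blocks.

Fix a field $\phi$. Let $Y_t$ be the average of $X(\omega_t)$ over the cells of the block $\omega_1\dots\omega_{t-1}$. The energy of $M(\phi-\nu)$ is at least the sum of its energies inside the cells of the prefix blocks. Hence

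$$E_{\psi-\nu}(M(\phi-\nu))-D_{\psi-\nu}(z')-\rho L(z')\ge K^N\Big(\sum_{t=1}^NY_t-\rho\Big).\tag{B.2}$$

**Choice of the penalty.** Draw the letters of $\omega$ independently from $\pi$. Then $Y_t\in[-\rho,\gamma]$, and (B.1) gives $\mathbb E[Y_t\mid\omega_1,\dots,\omega_{t-1}]\ge\mu$.

We use the Azuma–Hoeffding inequality [14]. A sum of $N$ martingale differences, each conditionally confined to an interval of length $I$, is at most $-\tau<0$ with probability at most $\exp(-2\tau^2/(NI^2))$. Thus

$$\Pr\Big[\sum_tY_t\le\mu N/2\Big]\le e^{-\kappa N},\qquad\kappa=\frac{\mu^2}{2(\rho+\gamma)^2}.$$

Let $N>2\rho/\mu$. For any list of fewer than $e^{\kappa N}$ fields, a union bound gives one $\omega$ for which (B.2) is positive for every field in the list. Each of them then violates (2.2). For large $N$, any positive $c<\kappa/\ln(K^2\Lambda)$ satisfies $n^c<e^{\kappa N}$, which proves the theorem. ∎
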